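# Learning in a Hard-Wired Recurrent Network at the Contraction Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuan & Hornik (1991) proved that back-propagation in a partially hard-wired Elman network is asymptotically normal if the feedback is a strict contraction and the data are near epoch dependent (NED) of size $-8$. We determine how far these two conditions can be relaxed. We consider tanh-like units and stationary data with bounded inputs and targets having all moments. As in their theorem, the data are NED on a sequence that mixes sufficiently fast, and the estimates are assumed to converge to a sufficiently curved minimum. Let $\rho$ be the spectral norm of the feedback matrix times the maximal slope of the activation function. Size $-1/2$ suffices if $\rho<1$, and size $-\sqrt{3/8}$ suffices if $\rho=1$. Examples with one hidden unit show that neither size can be weakened, and that no size suffices if $\rho>1$. We also find the exact worst-case NED size of the recurrent variables at $\rho=1$ when the underlying sequence is $\phi$-mixing.

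## 1 Introduction

Recurrent networks are much easier to train when their feedback connections are fixed in advance. Kuan & Hornik (1991) proposed such an architecture, and the same principle underlies the echo state networks of Jaeger (2001). The learning algorithm then treats the recurrent variables as additional regressors. Its behavior thus depends on how much serial dependence the feedback adds to that of the data.

The usual way to control this dependence is to make the feedback a strict contraction, see Kuan & Hornik (1991), Pötscher & Prucha (1997), and Gonon, Grigoryeva, & Ortega (2020). Debaly & Truquet (2021) weaken this to a uniform contraction in conditional expectation. Lovas (2024) transfers mixing rates from inputs to states when trajectories can be made to coalesce exactly. Recent limit theorems for stochastic gradient descent, such as those of Shen, Zhang, & Zhou (2026) and Li & Wu (2026), place their conditions directly on the regressors and errors.

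These results leave open what happens on the boundary of the contraction region, where all tanh networks with orthogonal feedback matrices lie. Mayer (2017) showed that networks on this boundary still forget their initial state, though possibly only at a polynomial rate. Chandra & Magnasco (2024) describe their cube-root response to small inputs. We know of no earlier result on the dependence rate of their states under general dependent inputs, or on the resulting distribution of the learning estimates.

In this paper we answer both questions for stationary data, bounded inputs, and tanh-like units. Suppose that the targets have all moments, and retain mixing, convergence and curvature hypotheses of the kind used by Kuan & Hornik. Then NED size $-1/2$ guarantees asymptotic normality inside the contraction region, as one would expect. Our main result is that on the boundary the required size is exactly $-\sqrt{3/8}\approx-0.612$. In particular, there are short-memory data for which root-$t$ consistency holds at every feedback weight slightly below one and fails at one. Beyond the boundary, data that are NED of every size can make convergence slower than every power of $t$.

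Section 2 describes the network. Section 3 treats the memory of the recurrent variables, and section 4 gives the limit theorem and the matching examples. Section 5 contains concluding comments. All proofs are in the appendix.

## 2 Hard-Wired Recurrent Networks

Let $x_t$ be the input, $y_t$ the target, and $z_t=(y_t',x_t')'$. The network of Kuan & Hornik (1991) is

$$a_t=\Psi(\overline Cx_t+\overline Da_{t-1}+\overline b), \tag{1}$$

$$o_t=\Phi\big(W_f\Psi(C_fx_t+D_fa_{t-1}+b_f)+W_ra_t+v\big)=:F(x_t,a_{t-1},\theta). \tag{2}$$

Here $a_t\in\mathbb R^n$ holds the recurrent variables, and $\Psi$ and $\Phi$ apply scalar functions $\psi$ and $\phi$ to each coordinate. Barred weights are hard-wired, and $\theta$ collects the others. The back-propagation (BP) algorithm is

$$\hat\theta_{t+1}=\hat\theta_t+(t+1)^{-1}h_t(\hat\theta_t),\qquad h_t(\theta)=\nabla_\theta F(x_t,a_{t-1},\theta)\,\big(y_t-F(x_t,a_{t-1},\theta)\big), \tag{3}$$

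for $t\ge0$, possibly followed by truncation to a compact set $\Theta$.

We write $|\cdot|$ for the euclidean and spectral norms, $\|\cdot\|_q$ for the $L_q(P)$ norm, and $\|\cdot\|=\|\cdot\|_2$. We call $\psi$ *tanh-like* if it is bounded, nondecreasing and continuously differentiable, and if for some $c>0$,

$$\psi'(u)\le M_\psi\big(1-c\min(u^2,1)\big),\qquad M_\psi:=\sup\psi'>0. \tag{4}$$

The logistic function and tanh both qualify. The *gain* of the network is

$$\rho:=M_\psi|\overline D|.$$

If $\rho\le1$ and the inputs are bounded, (1) has exactly one solution indexed by $t\in\mathbb Z$ (Mayer, 2017; see also lemma A below). This is the sequence we denote by $\{a_t\}$.

Given a sequence $\{V_t\}$, let $\mathcal F_s^t=\sigma(V_s,\dots,V_t)$ and $E_s^t=E(\cdot\,|\mathcal F_s^t)$. A numerical sequence is *of size* $-\lambda$ if it is $O(m^{-\lambda'})$ for some $\lambda'>\lambda$. A process $\{Z_t\}$ is *NED on* $\{V_t\}$ *of size* $-\lambda$ if

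$$\nu_m(Z):=\sup_t\|Z_t-E_{t-m}^{t+m}Z_t\|$$

is of that size. The usual mixing coefficients of $\{V_t\}$ are denoted by $\alpha_m$ and $\phi_m$.

Kuan & Hornik assume $M_\psi|\mathrm{vec}(\overline D)|<1$, which implies $\rho<1$. Their lemma 4.2 states that $\{a_t\}$ then inherits the NED size of $\{x_t\}$. Their theorem 4.4 gives asymptotic normality for data of size $-8$.

## 3 The Memory of a Network with Unit Gain

At $\rho=1$ the NED size need not be inherited. The following theorem gives the exact loss.

**Theorem 3.1.** *Let $\lambda>0$ and*

$$f(\lambda):=\frac{\lambda(2\lambda+1)}{2\lambda+3}.$$

(a) *Let $\{(V_t,x_t)\}$ be strictly stationary, with $\{V_t\}$ either $\phi$-mixing at any rate or $\alpha$-mixing of size $-2\lambda$. Let $\{x_t\}$ be bounded and NED on $\{V_t\}$ of size $-\lambda$. Suppose that $\psi$ is tanh-like, that $\rho=1$, and that no coordinate of $a_t$ is almost surely constant. Then $\{a_t\}$ is NED on $\{V_t\}$ of size $-f(\lambda)$.*

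(b) *There are an i.i.d. sequence $\{V_t\}$ and a bounded stationary input with $\nu_m(x)=O(m^{-\lambda})$ for which the solution of $a_t=\tanh(x_t+a_{t-1})$ satisfies $\limsup_m m^{f(\lambda)}\nu_m(a)>0$.*

Applying (b) with exponents slightly larger than $\lambda$ shows that $f(\lambda)$ cannot be increased in (a).

**Remark 1.** Constant units can be deleted and absorbed into the bias, and this does not increase the gain. Excluding them is therefore harmless. The inputs need not have a density, and $\overline C$ may have any rank.

**Remark 2.** The exponent has a simple informal explanation. A unit-gain network contracts except during quiet episodes, in which net inputs stay near the inflection point of $\psi$. These resemble the laminar phases of Pomeau & Manneville (1980). If $\nu_m(x)\approx m^{-\lambda}$, episodes of length $\ell$ can occupy a fraction $\ell^{-2\lambda}$ of time.

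During such an episode, an input of order $\ell^{-3/2}$ moves the state by $\ell^{-1/2}$. This input has $L_2$ norm $\ell^{-\lambda-3/2}$, so its sign may be fixed $m$ periods in advance, where $m^{-\lambda}=\ell^{-\lambda-3/2}$. Its effect on the state has $L_2$ norm $\ell^{-\lambda-1/2}=m^{-f(\lambda)}$. Its effect on a time average of the state is

$$\ell^{-2\lambda-1/2}=m^{-\lambda(4\lambda+1)/(2\lambda+3)},$$

which exceeds $m^{-1/2}$ exactly when $8\lambda^2<3$.

## 4 Asymptotic Behavior of the BP Estimates

We use the following conditions.

**A.1.** $\{(V_t,z_t)\}$ is strictly stationary, $\{x_t\}$ is bounded, and $\{V_t\}$ is $\phi$-mixing of size $-4/7$ or $\alpha$-mixing of size $-4/3$.

**A.2.** $\phi$ and $\psi$ are twice continuously differentiable, and $\psi$ is tanh-like.

**A.3.** $\hat\theta_t\to\theta^*$ with probability one, $Eh_t(\theta^*)=0$, and the symmetric matrix $\overline H:=E\nabla_\theta h_t(\theta^*)+I/2$ is negative definite. If truncation is used, $\theta^*$ is interior to $\Theta$.

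The mixing sizes in A.1 are those of Kuan & Hornik with $r=8$, the order of their moment condition. A.3 combines their condition B.3 with the convergence hypothesis of their theorem 4.4. The shape restriction (4) is additional, and is needed only when $\rho=1$.

**Theorem 4.1.** *Suppose that* A.1–A.3 *hold, together with one of the following:*

(a) *$\rho<1$, $\{z_t\}$ is NED on $\{V_t\}$ of size $-1/2$, and $y_t$ has moments of all orders;*

(b) *$\rho=1$, $\{z_t\}$ is NED on $\{V_t\}$ of size $-\sqrt{3/8}$, and $y_t$ has moments of all orders;*

(c) *$\rho\le1$, $\{z_t\}$ is NED on $\{V_t\}$ of size $-1$, and $E|y_t|^8<\infty$.*

*Then $\Sigma:=\lim_TT^{-1}\mathrm{var}\big(\sum_{t<T}h_t(\theta^*)\big)$ exists. With $U_t=t^{1/2}(\hat\theta_t-\theta^*)$, the processes $\{U_{\lfloor Te^\tau\rfloor},\tau\ge0\}$ converge weakly as $T\to\infty$ to the stationary solution of*

$$dU=\overline HU\,d\tau+\Sigma^{1/2}dW,$$

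*where $W$ is a standard Wiener process. In particular,*

$$t^{1/2}(\hat\theta_t-\theta^*)\xrightarrow{\ \mathcal D\ }N\Big(0,\int_0^\infty e^{s\overline H}\,\Sigma\,e^{s\overline H}ds\Big).$$

**Remark 3.** Part (b) does not follow from theorem 3.1 and the central limit theorem for NED sequences. That route requires $f(\lambda)\ge1/2$, i.e., $\lambda\ge\sqrt3/2$. We instead average the approximation errors over time before taking their norm.

For the lower bounds it is enough to consider one recurrent unit, no feedforward hidden units, and a linear output:

$$a_t=\tanh(x_t+\rho a_{t-1}),\qquad o_t=wa_t+v,\qquad\theta=(w,v)'. \tag{5}$$

**Theorem 4.2.** *Consider the network* (5) *and the algorithm* (3) *without truncation. In each case below there are an i.i.d. sequence $\{V_t\}$, bounded data $z_t$ depending only on $V_t,V_{t-1},\dots$, and a constant $c>0$, such that* A.1–A.3 *hold and*

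$$P\big(|\hat\theta_T-\theta^*|\ge c\,\varepsilon_T\big)\ge1/20\quad\text{for infinitely many }T.$$

(a) *For $0\le\rho<1$ and $0<\lambda<1/2$, one can have $\nu_m(z)=O(m^{-\lambda})$ and $\varepsilon_T=T^{-\lambda}(\log T)^{-2}$.*

(b) *For $\rho=1$ and $0<\lambda<\sqrt{3/8}$, one can have $\nu_m(z)=O(m^{-\lambda})$ and $\varepsilon_T=T^{-\lambda(4\lambda+1)/(2\lambda+3)}$.*

(c) *For $\rho>1$, one can have $\{z_t\}$ NED of every size and $\varepsilon_T=\exp(-\sqrt{\log T})$. For these data,* (5) *almost surely has a unique solution on $\mathbb Z$ and forgets its initial state exponentially fast.*

*In all three cases, $\{T^{1/2}(\hat\theta_T-\theta^*)\}$ is not tight.*

**Remark 4.** Take the data in (b) with $1/2<\lambda<\sqrt{3/8}$, and lower the feedback weight to $1-\eta$. By lemma A, the states change by $O(\eta^{1/3})$ uniformly. For small $\eta$, condition A.3 therefore continues to hold, by the first step in the proof of theorem 4.2. Theorem 4.1(a) then gives asymptotic normality for the same data. The failure at $\rho=1$ is thus caused by the feedback.

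**Remark 5.** Part (c) shows that the echo state property relative to a given input (Manjunath & Jaeger, 2013) cannot replace the bound on the gain, even when forgetting is exponential.

## 5 Conclusions

Under A.1–A.3 and for targets with all moments, the weakest NED size that guarantees asymptotic normality of BP is $-1/2$ for gains below one and $-\sqrt{3/8}$ at gain one. For gains above one there is no such size. The contraction condition of Kuan & Hornik can thus be relaxed to $M_\psi|\overline D|\le1$, and the constant one is best possible.

These are worst-case statements, and particular inputs may permit much larger gains. We have not determined the exact sizes for nonstationary data or for targets with only finitely many moments.

## Appendix

The letters $K$ and $c$ denote positive constants that may change from line to line. We write $\langle Z\rangle_m=m^{-1}\sum_{t=1}^mZ_t$. A process that is NED on $\{V_t\}$ and jointly stationary with it is a time-invariant function of $\{V_t\}$. As $\{V_t\}$ is mixing, every such function is ergodic along each arithmetic progression.

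Let $\rho\le1$. Consider two trajectories of (1), with inputs $x_t,\tilde x_t$ in a fixed ball, states $a_t,\tilde a_t$ in the closure of $\psi(\mathbb R)^n$, and net inputs $u_t,\tilde u_t$ (the arguments of $\Psi$). Put $e_t=a_t-\tilde a_t$, $\delta_t=x_t-\tilde x_t$, and $D=M_\psi\overline D$. Averaging (4) over the segment from $u_{t,i}$ to $\tilde u_{t,i}$, and using that the net inputs are bounded, we get

$$e_t=\Lambda_t(De_{t-1}+M_\psi\overline C\delta_t),\qquad0\le\Lambda_{t,ii}\le1-c_0(u_{t,i}^2+\tilde u_{t,i}^2), \tag{a1}$$

where $\Lambda_t$ is diagonal and $c_0>0$. Let $\Pi_{t,k}=\Lambda_tD\cdots\Lambda_{t-k+1}D$, with $\Pi_{t,0}=I$.

**Lemma A.** (i) *If the two inputs agree at times $t-m+1,\dots,t$, then $|e_t|\le Km^{-1/3}$.*

(ii) *If $e_{t-m}=0$, then $|e_t|\le K\bar\delta_t^{1/3}$, where $\bar\delta_t=\max_{1\le k\le m}k^{-1}\sum_{i=0}^{k-1}|\delta_{t-i}|$.*

**Proof.** Let $r=De_{t-1}+M_\psi\overline C\delta_t=M_\psi(u_t-\tilde u_t)$. By (a1), $|e_t|^2\le|r|^2-c\sum_ir_i^4\le|r|^2-c|r|^4/n$. Hence $|e_t|\le|r|-c|r|^3$, and so

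$$|e_t|+c_1|e_t|^3\le|e_{t-1}|+K_1|\delta_t|$$

for some constants $c_1,K_1>0$. In case (i), $|e_s|$ is nonincreasing, and summation gives $c_1m|e_t|^3\le|e_{t-m}|$.

In case (ii), put $R=(K_1\bar\delta_t/c_1)^{1/3}$, and let $s\in[t-m,t]$ be the last time with $|e_s|\le R$. If $s<t$, summation gives $|e_t|\le R+(t-s)(K_1\bar\delta_t-c_1R^3)=R$, a contradiction. ∎

By (i), trajectories started in the remote past converge uniformly. Thus $a_t$ is well defined, and is a continuous function of $(x_s)_{s\le t}$ in the product topology.

**Lemma B.** *Let $\rho=1$, let $\{x_t\}$ be a bounded time-invariant function of a stationary mixing sequence, and let no coordinate of $a_t$ be almost surely constant. Then there are an integer $N$ and a Lipschitz function $g$ with values in $[0,1]$ such that $g_t=g(x_{t-N+1},\dots,x_t)$ has mean $\mu>0$ and*

$$|\Pi_{t,k}|\le K\exp\Big(-c\sum_{i=0}^{k-1}g_{t-i}\Big).$$

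*This holds whenever the first trajectory receives the true inputs at times $t-k+1,\dots,t$, whatever its initial state and whatever the second trajectory.*

**Proof.** For the net inputs $u_s$ of the stationary solution, define the decreasing compact sets

$$\mathcal Z_J=\{w:\ |w|=|D^Jw|=1,\ \ u_{s,i}(D^sw)_i=0\text{ for all }i\text{ and }1\le s\le J\}.$$

We first show that their intersection is almost surely empty. Since $P(u_{s,i}\ne0)>0$, almost surely every infinite arithmetic progression contains, for each $i$, a time $s$ with $u_{s,i}\neq0$. Suppose that on this event some $w$ lies in every $\mathcal Z_J$.

The sequence $(D^sw)_i$ satisfies a linear recurrence. By the Skolem–Mahler–Lech theorem (Lech, 1953), its zero set is the union of a finite set and finitely many arithmetic progressions. If it had infinitely many nonzero terms, it would therefore be nonzero along an entire progression, on which $u_{s,i}$ would have to vanish. Hence $D^sw=0$ for large $s$, contradicting $|D^sw|=1$.

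We can thus fix $J$ and a point $x^*$ in the support of $(x_s)_{s\le J}$ whose net inputs $u^*_s$ give $\mathcal Z_J=\emptyset$. Consider diagonal matrices with $0\le\Lambda_{s,ii}\le1-c_0(u_{s,i}^*)^2/4$ for $1\le s\le J$. If $|\Lambda_JD\cdots\Lambda_1Dw|=|w|=1$, every factor preserves length. Each $\Lambda_s$ then fixes the vector on which it acts, which forces $w\in\mathcal Z_J$. By compactness, all these products have norm at most some $q<1$.

By lemma A, there are $N\ge J$ and $\eta>0$ with the following property. Any trajectory whose inputs at times $J-N+1,\dots,J$ are within distance $\eta$ of the corresponding block of $x^*$ has $|u_{s,i}|\ge|u^*_{s,i}|/2$ for all $i$ and $1\le s\le J$. Let $g=(1-d/\eta)_+$, where $d$ is the distance to that block. Then $\mu>0$, because $x^*$ is in the support.

Each window of length $N$ ending at a time $s$ with $g_s>0$ contributes a factor of norm at most $q$. The interval $(t-k,t]$ contains at least $N^{-1}\sum_{i<k}g_{t-i}-1$ disjoint windows of this kind. All other factors have norm at most one. ∎

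The next lemma uses two known results. First, the mixing inequalities of McLeish (1975) and A.1 give an $\epsilon>0$ such that for $\mathcal F_{t+k}^\infty$-measurable $Y$,

$$\|E_{-\infty}^tY-EY\|\le6\min(\phi_k^{7/8},\alpha_k^{3/8})\|Y\|_8\le Kk^{-1/2-\epsilon}\|Y\|_8. \tag{a2}$$

Second, let $\{X_i\}$ be stationary, ergodic, centered, and adapted to a stationary filtration $\{\mathcal G_i\}$. By Peligrad & Utev (2005),

$$\Big\|\max_{k\le T}\Big|\sum_{i=1}^kX_i\Big|\Big\|\le K\sqrt T\Big(\|X_0\|+\sum_{i\ge1}i^{-1/2}\|E(X_i|\mathcal G_0)\|\Big). \tag{a3}$$

If the right side is finite, the normalized covariances of the partial sums converge and the functional central limit theorem (FCLT) holds. The vector case follows from the martingale approximation of Maxwell & Woodroofe (2000).

**Lemma C.** *Let $\{V_t\}$ be as in* A.1. *Let $Z_t$ and $Z_t^m$, $m=1,2,4,\dots$, be time-invariant functions of $\{V_t\}$, with $Z_t^m$ being $\mathcal F_{t-2m}^{t+2m}$-measurable. Suppose that for some $K_0,\epsilon>0$,*

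$$\|Z_t^m\|_8\le K_0,\qquad\big\|\langle|Z-Z^m|\rangle_m\big\|\le K_0m^{-1/2-\epsilon}.$$

*Then the centered partial sums $S_k$ of $\{Z_t\}$ satisfy $\|\max_{k\le T}|S_k|\|\le K\sqrt T$, where $K$ depends only on $K_0$, $\epsilon$, the dimension and the mixing coefficients. Moreover, $\Sigma=\lim T^{-1}ES_TS_T'$ exists, and $T^{-1/2}S_{\lfloor T\cdot\rfloor}$ converges weakly to $\Sigma^{1/2}W$.*

**Proof.** Decrease $\epsilon$ so that (a2) holds, and consider the seminorm

$$\mathcal N_T(Y)=T^{-1/2}\Big\|\max_{k\le T}\Big|\sum_{t=1}^k(Y_t-EY_t)\Big|\Big\|.$$

Let $m\le T$ and $Y=Z^{2m}-Z^m$. Then $\|\sum_{t=1}^m|Y_t-EY_t|\|\le Km^{1/2-\epsilon}$. Let $X_i$ be the centered sum of $Y_t$ over $(i-1)m<t\le im$, and let $\mathcal G_i=\mathcal F_{-\infty}^{(i+4)m}$. For $i\ge10$, (a2) gives

$$\|E(X_i|\mathcal G_0)\|\le Km^{1/2-\epsilon}(i-9)^{-1/2-\epsilon}.$$

By (a3), complete blocks contribute at most $Km^{-\epsilon}$ to $\mathcal N_T(Y)$. So does the incomplete block, as we see by bounding the maximum over blocks by the root of the sum of squares.

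If $T\le m<2T$, the hypothesis directly gives $\mathcal N_T(Z-Z^m)\le Km^{-\epsilon}$. Telescoping, we obtain

$$\mathcal N_T(Z-Z^m)\le Km^{-\epsilon}\qquad\text{for all }T\ge m.$$

For fixed $m$, (a2) shows that (a3) and the FCLT apply to $Z^m-EZ^m$. Taking $m=1$ gives the maximal inequality. Letting $m\to\infty$ and using Billingsley (1968, theorem 4.2) gives the other assertions. ∎

From now on, $m$ and $\ell$ in the upper bounds are powers of two. Let $x_s^m=E_{s-m}^{s+m}x_s$. Let $a_t^m$ be the state at time $t$ of the network started from a fixed state at time $t-m$ and given the inputs $x_s^m$. It is $\mathcal F_{t-2m+1}^{t+m}$-measurable.

**Lemma D.** *Suppose that the assumptions of theorem* 3.1(a) *hold with $\lambda=\beta/2$, and write $\nu_m=\nu_m(x)$. Then*

$$\|a_t-a_t^m\|\le K\nu_m^{(\beta+1)/(\beta+3)}\log2m+Km^{-\beta/2}. \tag{a4}$$

*If in addition $\{V_t\}$ is as in* A.1 *and $1<\beta\le2$, then*

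$$\big\|\langle|a-a^m|\rangle_m\big\|\le K\big(\nu_m^{(2\beta+1)/(\beta+3)}+\nu_m^{1/3}m^{-1/3}\big)\log2m+Km^{-\beta/2}. \tag{a5}$$

**Proof.** *Step 1: quiet episodes are rare.* The sequence $\{g_t\}$ of lemma B is NED of size $-\beta/2$. Let $\chi$ equal 1 on $(-\infty,\mu/4]$, equal 0 on $[\mu/2,\infty)$, and be linear in between. Put $I_{t,1}=1$, and $I_{t,\ell}=\chi(\ell^{-1}\sum_{i<\ell}g_{t-i})$ for $\ell\ge2$. We claim that

$$EI_{t,\ell}\le K\ell^{-\beta}. \tag{a6}$$

Take $k=\lceil\ell^{1-\eta}\rceil$, with $\eta>0$ so small that $\nu_k(g)^2$, and in the $\alpha$-mixing case also $\alpha_k$, are $O(\ell^{-\beta})$. With $\tilde g_s=E_{s-k}^{s+k}g_s$ and $\hat g_s=E_{-\infty}^{s-2k}\tilde g_s$, write

$$g_s-\mu=(g_s-\tilde g_s)+(\tilde g_s-\hat g_s)+(\hat g_s-\mu).$$

For each term we bound the probability that its average over $\ell$ periods has modulus at least $\mu/6$.

- For the first term, Chebyshev's inequality gives $K\nu_k(g)^2$.
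- The second is a bounded martingale difference sequence along each residue class modulo $3k$. Azuma's inequality gives $Kk\exp(-c\ell/k)$.
- The third is almost surely at most $2\phi_k$ in modulus, and has $L_1$ norm at most $4\alpha_k$. The probability is thus eventually zero in the $\phi$-mixing case, and at most $K\alpha_k$ in the other case.

This proves (a6).

*Step 2: a pathwise bound.* Let $\delta_s=x_s-x_s^m$, and define $\bar\delta_t$ as in lemma A. The $L_2$ maximal ergodic inequality gives $\|\bar\delta_t\|\le K\nu_m$.

Let $L$ be the largest $\ell\le m$ with $I_{t,\ell}=1$. For $2L\le k\le m$ we have $\sum_{i<k}g_{t-i}\ge\mu k/8$. By lemma B, $|\Pi_{t,k}|\le\omega_k$ for $k\le m$, where $\omega_k=1$ if $k<2L$ and $\omega_k=\min(1,Ke^{-ck})$ otherwise.

Let $\check a_t$ be defined like $a_t^m$, but with the true inputs. Then $|a_t-\check a_t|\le K\omega_m\le K(I_{t,m}+e^{-cm})$. Iterating (a1) and using that $\omega_k$ is nonincreasing,

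$$|\check a_t-a_t^m|\le K\sum_{k<m}\omega_k|\delta_{t-k}|\le K\bar\delta_t\sum_{k<m}\omega_k\le KL\bar\delta_t.$$

Lemma A(ii) bounds the same difference by $K\bar\delta_t^{1/3}$. Hence

$$|a_t-a_t^m|\le K\sum_{\ell\le m}I_{t,\ell}\min(\ell\bar\delta_t,\bar\delta_t^{1/3})+K(I_{t,m}+e^{-cm}). \tag{a7}$$

The last term has norm $O(m^{-\beta/2})$. By (a6) and Hölder's inequality, the $\ell$-th summand has norm at most

$$K\min(\ell\nu_m,\ \ell^{-\beta/3}\nu_m^{1/3})\le K\nu_m^{(\beta+1)/(\beta+3)}.$$

Here we bounded the minimum by the geometric mean with weight $\beta/(\beta+3)$ on the first entry. There are $O(\log2m)$ summands, so (a4) follows.

*Step 3: averaging.* We have $\nu_k(I_{\cdot,\ell})\le Kk^{-\beta/2}$ uniformly in $\ell$. For $k\le2\ell$ this follows from (a6). For $k>2\ell$ it follows from $\nu_k(I_{\cdot,\ell})\le K\nu_{k-\ell}(g)$.

Put $N_\ell=\langle I_{\cdot,\ell}\rangle_m$, $R_\ell=|N_\ell-EN_\ell|\le1$, and $Q=\langle\bar\delta^2\rangle_m$. Then $EQ\le K\nu_m^2$. Since $\beta>1$, lemma C gives $ER_\ell^2\le K/m$ uniformly in $\ell$. By Hölder's inequality, the time average of the $\ell$-th summand in (a7) is at most

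$$\min(\ell Q^{1/2}N_\ell^{1/2},\ Q^{1/6}N_\ell^{5/6}).$$

As $N_\ell\le2\max(K\ell^{-\beta},R_\ell)$, this is at most

$$K\min(\ell^{1-\beta/2}Q^{1/2},\ \ell^{-5\beta/6}Q^{1/6})+KQ^{1/6}R_\ell^{5/6}.$$

Let $\gamma=(2\beta+1)/(\beta+3)\le1$. The geometric mean with weight $5\beta/(2\beta+6)$ on the first entry bounds the minimum by $Q^{\gamma/2}$, whose norm is at most $K\nu_m^\gamma$. Finally,

$$E(Q^{1/3}R_\ell^{5/3})\le(EQ)^{1/3}(ER_\ell^{5/2})^{2/3}\le K\nu_m^{2/3}m^{-2/3}.$$

Summing over $\ell$ proves (a5). ∎

**Proof of theorem 3.1(a).** Apply (a4) with $\beta=2\lambda$. Its right side is of size $-f(\lambda)$. It bounds $\nu_{2m}(a)$, and the NED coefficients are nonincreasing. ∎

**Proof of theorem 4.1.** *Step 1: the scores satisfy the FCLT.* No recurrent unit is almost surely constant. Otherwise a change in one of its output weights could be offset by a change in $v$. The Hessian $-E\nabla_\theta h_t(\theta^*)$ of half the mean squared error would then not be positive definite, contrary to A.3.

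Let $\xi_t=|x_t-x_t^m|+|a_{t-1}-a_{t-1}^m|$. We claim that

$$\|\langle\xi\rangle_m\|+\nu_m(y)=O(m^{-s}),$$

with $s>1/2$ in cases (a) and (b), and $s>2/3$ in case (c). If $\rho<1$, this follows from (a1), which gives $\|a_t-a_t^m\|\le K(\nu_m(x)+\rho^m)$. In case (b), apply (a5) with $\beta=\sqrt{3/2}\in(1,4/3)$. Here $\nu_m(x)$ is of size $-\beta/2$, and

$$\frac\beta2\cdot\frac{2\beta+1}{\beta+3}=\frac12,\qquad\frac\beta6+\frac13>\frac12.$$

In case (c) with $\rho=1$, apply (a5) with $\beta$ slightly larger than $4/3$, which the strict inequality in the definition of size permits.

Write $h_t=h_t(\theta^*)$. Obtain $h_t^m$ from it by substituting $x_t^m$, $a_{t-1}^m$ and $y_t^m=E_{t-m}^{t+m}y_t$. Then $\|h_t^m\|_8\le K$ and

$$|h_t-h_t^m|\le K(1+|y_t|)\xi_t+K|y_t-y_t^m|.$$

Suppose that $E|y_t|^q<\infty$. Splitting according to whether $|y_t|\le m^{2s/q}$, and using that $\xi_t$ is bounded, we get

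$$\|\langle|h-h^m|\rangle_m\|=O(m^{-s(1-2/q)}).$$

The exponent $s(1-2/q)$ exceeds $1/2$ for large $q$ in cases (a) and (b), and for $q=8$ in case (c). Thus lemma C applies to $S_t=\sum_{i=0}^{t-1}h_i$.

*Step 2: from the scores to the estimates.* We use the partial summation method of Walk (1977). As $|y_t|/t\to0$ and $\hat\theta_t\to\theta^*$, truncation is inactive from some random time $t_0\ge1$ on. For $t\ge t_0$, the variables $X_t=t(\hat\theta_t-\theta^*)$ satisfy

$$X_{t+1}=(I+B_t/t)X_t+h_t,\qquad B_t=I+\int_0^1\nabla_\theta h_t\big(\theta^*+u(\hat\theta_t-\theta^*)\big)du.$$

Here $|B_t|\le K(1+|y_t|)$ eventually. By uniform continuity and the ergodic theorem, the averages of $B_t$ converge almost surely to $B=\overline H+I/2$. Choose $\kappa\in(0,1/2)$ larger than all eigenvalues of $B$.

Let $\Xi(T,t)=(I+B_{T-1}/(T-1))\cdots(I+B_t/t)$. Over an interval $[t,(1+\eta)t]$, this product is $I+B\log(1+\eta)+O(\eta^2)+o(1)$ as $t\to\infty$. Multiplying such products and letting $\eta\to0$ shows that, almost surely,

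$$\Xi(T,t)-(T/t)^B\to0\quad\text{as }t\to\infty\text{ with }T/t\text{ bounded}.$$

Since $|2^B|<2^\kappa$, splitting into doubling intervals gives $|\Xi(T,t)|\le K_\omega(T/t)^\kappa$, with $K_\omega$ random and finite. Solving the recursion for $X_t-S_t$ yields

$$X_T=S_T+\Xi(T,t_0)(X_{t_0}-S_{t_0})+\sum_{t=t_0}^{T-1}\Xi(T,t+1)B_tS_t/t. \tag{a8}$$

Evaluate this at time $\lfloor rT\rfloor$, with $r$ in a compact subset of $[1,\infty)$, and divide by $\sqrt T$. The second term vanishes in the limit. The terms with $t\le\eta T$ contribute at most a finite random constant, not depending on $\eta$ or $T$, times

$$T^{-1/2}\sum_{2^i\le\eta T}(T/2^i)^\kappa\max_{t\le2^{i+1}}|S_t|.$$

By lemma C, this has expectation $O(\eta^{1/2-\kappa})$.

In the remaining terms we may replace $\Xi$ by $(rT/t)^B$. We may also replace $B_t$ by $B$. Indeed, by the FCLT the other factors are nearly constant on the cells of a sufficiently fine fixed partition of the range of $t/T$, with high probability, and $B_t-B$ averages to $o(1)$ on each cell.

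Let $Z=\Sigma^{1/2}W$. Applying the continuous mapping theorem and then letting $\eta\to0$, we find that $T^{-1/2}X_{\lfloor rT\rfloor}$ converges weakly, as a process in $r$, to

$$Z(r)+\int_0^r(r/u)^BBZ(u)\frac{du}u=\int_0^r(r/u)^BdZ(u).$$

Putting $r=e^\tau$ and multiplying by $e^{-\tau/2}$ gives $\int_{-\infty}^\tau e^{(\tau-s)\overline H}e^{-s/2}dZ(e^s)$. This is the asserted stationary process. ∎

### Construction of the examples

We first choose the states of (5), and then solve for the inputs. Fix $M\ge2\rho+2$ with $\rho\,\mathrm{sech}^2(M-2\rho)\le1/2$, and put $\bar a=\tanh(M+\rho)>0.96$.

For each *level* $j\ge j_0$, let $\ell_j=2^j$. We shall specify a probability $\pi_j$, an integer $m_j\ge2$, and two *profiles*

$$p_j^\pm:\{0,\dots,\ell_j-1\}\to[-\bar a,\bar a],\qquad p_j^+\ge p_j^-,$$

which vanish at both endpoints. The sum $\epsilon_0=\sum_{j\ge j_0}\pi_j\ell_j$ will be finite, and hence arbitrarily small for large $j_0$. The inputs that produce the profiles are

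$$x_j^\pm(i)=\mathrm{artanh}\,p_j^\pm(i)-\rho\,p_j^\pm(i-1),\qquad1\le i<\ell_j.$$

Define

$$\mathcal E_j=\sum_i|x_j^+(i)-x_j^-(i)|^2,\qquad A_j=\sum_i\big(p_j^+(i)-p_j^-(i)\big).$$

Let the $V_t$ be i.i.d., each consisting of the following independent coin tosses, which can be encoded in one real number. There is a fair sign $\sigma_t$. For each $j$, there are a *seed* with probability $\pi_j$, a *refresh* with probability $1/m_j$, and a fair sign called the *mark*.

A seed of level $j$ at time $s$ claims the interval $[s+\ell_j,s+2\ell_j)$. Its sign is the mark at the last level-$j$ refresh at or before $s$. It is *accepted* if no other seed of level at least $j$ claims an overlapping interval. Accepted intervals are disjoint. A given seed of level $j$ is rejected with probability at most $2\sum_{i\ge j}\pi_i\ell_i$, which tends to zero as $j\to\infty$.

On an accepted interval, let $a_t$ run through the profile with the level and sign of the seed. Elsewhere let $a_t=\bar a\sigma_t$. Finally, set

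$$x_t=\mathrm{artanh}(a_t)-\rho a_{t-1},\qquad y_t=\sigma_t.$$

These data are bounded and stationary, and $\{a_t\}$ solves (5). Any seed that causes the rejection of an interval occurs no later than the start of that interval. Hence $z_t$ depends only on $V_t,V_{t-1},\dots$.

**Lemma E.** *For these data and all integers $m\ge1$,*

$$\nu_m(z)^2\le K\sum_{j:\,3\ell_j>m}\pi_j\ell_j+\sum_j\pi_j\mathcal E_je^{-m/(3m_j)}. \tag{a9}$$

**Proof.** Resample the $V_s$ outside $[t-m,t+m]$ independently, and call the resulting input $\tilde x_t$. Then $\nu_m(z)\le\|x_t-\tilde x_t\|$.

Which accepted intervals contain $t-1$ or $t$ is determined by the seeds of level $j$ in $(t-3\ell_j,t)$, $j\ge j_0$. The probability that either copy has such a seed with $3\ell_j>m$ is at most $6\sum_{3\ell_j>m}\pi_j\ell_j$. This gives the first term.

Otherwise both copies have the same accepted intervals at $t-1$ and $t$. Since the profiles vanish at their endpoints, $x_t\ne\tilde x_t$ then requires that $t-1$ and $t$ lie in one interval whose sign differs between the copies. Its level $j$ satisfies $3\ell_j\le m$, so its seed occurs at a time $s\ge t-2m/3$. The signs can differ only if $[t-m,s]$ contains no level-$j$ refresh. This has probability at most $e^{-m/(3m_j)}$, independently of the seeds. Summing over $j$ and $s$ gives the second term. ∎

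We shall use that $\sum_jm_j^{-2\lambda}e^{-m/(3m_j)}=O(m^{-2\lambda})$ whenever the ratios $m_{j+1}/m_j$ are bounded below by a number greater than one.

**Proof of theorem 3.1(b).** For $\rho=1$, take

$$p_j^\pm(i)=\pm\ell_j^{-3/2}\min(i,\ell_j-1-i),\qquad\pi_j=\ell_j^{-1-2\lambda},\qquad m_j=\big\lceil\ell_j^{(2\lambda+3)/(2\lambda)}\big\rceil. \tag{a10}$$

Since $|\mathrm{artanh}\,p-p|\le|p|^3$ for $|p|\le1/2$, we have $|x_j^\pm(i)|\le2\ell_j^{-3/2}$. Hence $\pi_j\mathcal E_j\le K\ell_j^{-3-2\lambda}\le Km_j^{-2\lambda}$, and (a9) gives $\nu_m(z)=O(m^{-\lambda})$.

Now reverse all level-$j$ marks before time $t-m_j$. This preserves the probability measure and leaves $E_{t-m_j}^{t+m_j}a_t$ unchanged. With probability at least $c\pi_j\ell_j$, the time $t$ lies in the second quarter of an accepted level-$j$ interval and $[t-m_j,t]$ contains no level-$j$ refresh. On this event the reversal changes $a_t$ by at least $\ell_j^{-1/2}/2$. Therefore

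$$2\nu_{m_j}(a)\ge c\pi_j^{1/2}\ge c\,m_j^{-f(\lambda)}.\qquad∎$$

**Proof of theorem 4.2.** *Step 1: condition* A.3. Let $\varphi_t=(a_t,1)'$, so that $h_t(\theta)=\varphi_t(y_t-\varphi_t'\theta)$. Put $\theta^*=(E\varphi_t\varphi_t')^{-1}E\varphi_ty_t$. As $j_0\to\infty$, we have $E\varphi_t\varphi_t'\to\mathrm{diag}(\bar a^2,1)$ and $\theta^*\to(1/\bar a,0)'$. For large $j_0$, therefore, $\overline H$ is negative definite, $w^*\ge1$, and $|\theta^*|\le2$. Also $|Ea_t|\le\epsilon_0$.

Here $B_t=I-\varphi_t\varphi_t'$ does not involve the estimates. Thus (a8) and the bound on $\Xi$ hold without assuming convergence. The ergodic theorem gives $S_t=o(t)$, so $X_T=o(T)$ and $\hat\theta_T\to\theta^*$ almost surely.

*Step 2: a general lower bound.* We show that if $m_j\pi_j\to\infty$ and $j_0$ is large, then

$$\liminf_jP\big(|\hat\theta_{m_j}-\theta^*|\ge\pi_jA_j/32\big)\ge\tfrac12(e^{-1/2}-e^{-3/4})>1/20. \tag{a11}$$

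Let $T=m_j$, and note that $\ell_j/T\to0$. Let $\tau$ be the last level-$j$ refresh at or before $T$. The event $G=\{T/4\le\tau\le T/2\}$ has probability tending to $e^{-1/2}-e^{-3/4}$.

Form two versions of the system, labeled $+$ and $-$, by setting the level-$j$ mark at $\tau$ to each of its two values. Given everything else, the actual system is either version with probability $1/2$. In particular, an event of probability $1-o(1)$ occurs in both versions with probability $1-o(1)$.

On $G$, the differences $\zeta_t=a_t^+-a_t^-$ are nonnegative and vanish for $t\le T/4$. Put $\Gamma=\sum_{t<T}\zeta_t$. Outside an event of probability $o(1)$, the following hold on $G$.

1. $\Gamma\ge T\pi_jA_j/4$. Indeed, each accepted level-$j$ seed in $[T/2,T-2\ell_j]$ contributes $A_j$. The number of seeds there is binomial with mean $(1+o(1))T\pi_j/2\to\infty$, and the expected number rejected is $o(T\pi_j)$.
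2. $|\hat\theta_t^\pm-\theta^*|\le1/2$ for all $t\ge T/4$, by step 1.
3. $\max_{0\le s<T}|\sum_{s<t<T}a_t^+|\le2\epsilon_0T$, by the ergodic theorem.

Let $d_t=\hat\theta_t^+-\hat\theta_t^-$, which vanishes for $t\le T/4$. By the algorithm (3) and property 2, $|d_{t+1}-d_t|\le K_2(|d_t|+\zeta_t)/T$ with an absolute constant $K_2$. Gronwall's inequality gives

$$\sum_{t<T}|d_{t+1}-d_t|\le K_3\Gamma/T,$$

with $K_3$ also absolute. Choose $j_0$ so that $\epsilon_0\le1/(8K_3)$. Partial summation and property 3 then give $|\sum_{t<T}(\hat w_t^+-\hat w_t^-)a_t^+|\le\Gamma/4$.

The second coordinate of the algorithm sums to $T\hat v_T=\sum_{t=0}^{T-1}(y_t-\hat w_ta_t)$. Consequently,

$$T(\hat v_T^--\hat v_T^+)=\sum_{t<T}\hat w_t^-\zeta_t+\sum_{t<T}(\hat w_t^+-\hat w_t^-)a_t^+\ge\frac\Gamma2-\frac\Gamma4\ge\frac{T\pi_jA_j}{16}.$$

At least one version thus has $|\hat v_T-v^*|\ge\pi_jA_j/32$. This proves (a11).

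*Step 3: choice of the profiles.* In each case below, $m_j\pi_j\to\infty$.

(a) Let $\pi_j=\ell_j^{-2}$ and $m_j=2^{\ell_j}$. Let $p_j^\pm(1)=\pm m_j^{-\lambda}$, with all other values zero. Then $\mathcal E_j\le Km_j^{-2\lambda}$, so (a9) gives $\nu_m(z)=O(m^{-\lambda})$. Also $\pi_jA_j\ge c\,m_j^{-\lambda}(\log m_j)^{-2}$.

(b) Use (a10), for which we have already shown $\nu_m(z)=O(m^{-\lambda})$. We have $m_j\pi_j\ge\ell_j^{3/(2\lambda)-2\lambda}\to\infty$ and $A_j\ge c\ell_j^{1/2}$. Hence

$$\pi_jA_j\ge c\,\ell_j^{-(4\lambda+1)/2}\ge c\,m_j^{-\lambda(4\lambda+1)/(2\lambda+3)}.$$

(c) Let $\bar p>0$ solve $\bar p=\tanh(\rho\bar p)$, and put $k=\ell_j/2$. Set $p_j^\pm(k)=\pm\bar p/2$, and define

$$p_j^\pm(i-1)=\rho^{-1}\mathrm{artanh}\,p_j^\pm(i)\quad(2\le i\le k),$$

$$p_j^\pm(i)=\tanh\big(M+\rho\,p_j^\pm(i-1)\big)\quad(k<i\le\ell_j-2).$$

Both recursions preserve order and stay in $[-\bar a,\bar a]$. The ratio $\mathrm{artanh}(p)/(\rho p)$ increases in $p>0$ and equals one at $\bar p$. The backward recursion therefore shrinks the profiles geometrically. The forward recursion at least halves their difference at each step.

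The inputs $x_j^\pm(i)$ differ only at $i=1$ and $i=\ell_j-1$. It follows that $\mathcal E_j\le Ke^{-c\ell_j}$, whereas $A_j\ge\bar p$. Take

$$\pi_j=\exp(-\ell_j^{1/3}),\qquad m_j=\lceil\exp(\ell_j^{2/3})\rceil.$$

For every $q>0$ we have $e^{-m/(3m_j)}\le K_q(m_j/m)^q$ and $\sum_j\mathcal E_jm_j^q<\infty$. Hence (a9) shows that the data are NED of every size. Moreover, $\pi_jA_j\ge\bar p\exp(-\sqrt{\log m_j})$.

Finally, compare $\{a_t\}$ with any other trajectory in $[-1,1]$ having the same inputs. Each step multiplies their distance by at most $\rho$. If $|a_t|=\bar a$, the factor is at most $1/2$, by the choice of $M$. This happens with probability at least $1-\epsilon_0$. For large $j_0$ we have $\epsilon_0\log\rho<(1-\epsilon_0)\log2$, and the ergodic theorem gives both uniqueness and exponential forgetting.

In all three cases $T^{1/2}\varepsilon_T\to\infty$, so (a11) rules out tightness. ∎

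## References

Billingsley, P. (1968). *Convergence of probability measures.* New York: Wiley.

Chandra, A., & Magnasco, M. O. (2024). *On the dynamics of convolutional recurrent neural networks near their critical point.* arXiv:2405.13854.

Debaly, Z. M., & Truquet, L. (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. *Econometric Theory*, **37**. arXiv:1908.00845.

Gonon, L., Grigoryeva, L., & Ortega, J.-P. (2020). Risk bounds for reservoir computing. *Journal of Machine Learning Research*, **21**. arXiv:1910.13886.

Jaeger, H. (2001). *The "echo state" approach to analysing and training recurrent neural networks.* GMD Report 148.

Kuan, C.-M., & Hornik, K. (1991). *Learning in a partially hard-wired recurrent network.* BEBR Faculty Working Paper 91-0114, University of Illinois, Urbana-Champaign.

Lech, C. (1953). A note on recurring series. *Arkiv för Matematik*, **2**, 417–421.

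Li, X., & Wu, W. B. (2026). *Gaussian limits for SGD without stationary moments.* arXiv:2610.05599.

Lovas, A. (2024). *Transition of α-mixing in random iterations with applications in queuing theory.* arXiv:2410.05056.

Manjunath, G., & Jaeger, H. (2013). Echo state property linked to an input: Exploring a fundamental characteristic of recurrent neural networks. *Neural Computation*, **25**, 671–696.

Maxwell, M., & Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, **28**, 713–724.

Mayer, N. M. (2017). Echo state condition at the critical point. *Entropy*, **19**(1), 3.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability*, **3**, 829–839.

Peligrad, M., & Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, **33**, 798–815.

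Pomeau, Y., & Manneville, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, **74**, 189–197.

Pötscher, B. M., & Prucha, I. R. (1997). *Dynamic nonlinear econometric models: Asymptotic theory.* Berlin: Springer.

Shen, Y., Zhang, Y., & Zhou, W.-X. (2026). *SGD with dependent data: Optimal estimation, regret, and inference.* arXiv:2601.01371.

Walk, H. (1977). An invariance principle for the Robbins–Monro process in a Hilbert space. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **39**, 135–150.
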